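# The computational cost of efficient curve estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much computation is needed to estimate a regression curve as accurately as if the error density were known. The covariate is uniform on $[0,1]$, the curve has $\beta\ge2$ bounded derivatives, and the error is a mixture of $s+1$ normal laws that may change with the sample size $n$. For each $D\le s$ we give an estimator, tuned to the mixture class, that runs in time $n^{O(D)}$. It attains the known-density rate up to a logarithmic factor when $s$ is below an explicit bound and $n$ exceeds a threshold proportional to $s/D$. For every $\delta>0$ we then exhibit a class of nearly normal errors on which accuracy $n^{-1+\delta}$ is attainable, while, under the $k$-part bipartite planted clique conjecture, no polynomial-time estimator improves on the least squares rate $n^{-\beta/(2\beta+1)}$. Under the same conjecture there is a similar gap for one coefficient in a partial linear model. On an explicit range of mixtures, an unconditional lower bound for low-order test statistics matches our trade-off up to logarithmic factors.

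**Key words and phrases:** Adaptive estimation; Fisher information; nonparametric regression; normal mixture; planted clique.

## 1 Introduction

Suppose that we observe $n$ independent pairs from the model

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $g$ has $\beta$ derivatives and $\varepsilon$, independent of $X$, has density $f$. Local least squares estimates $g$ at the rate $n^{-\beta/(2\beta+1)}$. Likelihood theory promises the rate $\{nI(f)\}^{-\beta/(2\beta+1)}$, where $I(f)=\int\dot f^2/f$. The gain is large when $f$ has narrow modes.

The paper *Maximum likelihood curve estimation* (henceforth MLCE) pursues this gain for unknown $f$ by alternating between a density estimate from the residuals and a local likelihood fit. Its largest simulated improvements occur for normal mixture errors. It names computation as a main obstacle to efficient curve estimation, and suggests that modern computers overcome it. Linton and Xiao (2007) and Young, Shah and Samworth (2026) give other estimators that adapt to the error law. The theory of MLCE keeps $f$ fixed as $n\to\infty$, so it does not say how many observations, or how much computation, a given $f$ requires.

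Finite-sample results are available from $\rho$-estimation (Baraud, Birgé and Sart, 2017), which searches over curves and densities without regard to cost. Compton and Valiant (2025) adapt in nearly linear time in the location model, for mixtures of symmetric log-concave errors with a common centre. The closest work on hardness is Compton and Schramm (2026). They give statistical query evidence that adapting to the error law is hard in linear regression of growing dimension $d$. Their hard problem is solvable in time $n^{O(d)}$. Pananjady and Samworth (2022) find a computational barrier to adaptation in multivariate isotonic regression with unknown permutations. We know of no such barrier for model (1.1) with one observed covariate.

The purpose of this paper is to establish one and to measure it. We consider mixtures of $s+1$ normal laws, with $s$ at most the number of smoothing windows at the scale of the narrowest component. Let $n_0$ be the sample size at which the likelihood rate reaches that scale. Up to logarithms, we attain the likelihood rate from $n_0$ observations by exhaustive search, from $sn_0$ in polynomial time, and from $(s/D)n_0$ in time $n^{O(D)}$.

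The loss from limited computation can be complete. For twice differentiable curves, the setting of MLCE, we give a class of errors on which exhaustive search has accuracy $n^{-1+\delta}$. Under a planted clique conjecture of Brennan and Bresler (2020), no polynomial-time method beats $n^{-2/5}$ on this class.

Section 2 describes the estimator and Section 3 gives its risk. Section 4 contains the two lower bounds. Section 5 treats the partial linear model, and Section 6 works out two examples. Conditions and proofs are in the appendices.

## 2 Estimation

Fix an integer $\beta\ge2$ and write $L=\log n$. Let $X$ be uniform on $[0,1]$, and let

$$\mathcal G=\{g\in C^\beta[0,1]:\ \|g^{(k)}\|_\infty\le1,\ 0\le k\le\beta\}.$$

Since $g$ is identified only up to a constant, we measure error by $\operatorname{osc}(\hat g-g)$, where $\operatorname{osc}u=\sup u-\inf u$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\varphi=\varphi_1$. The class $\mathcal F(s,\sigma,\tau)$ consists of all mixtures

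$$f=\sum_{l=0}^s w_l\varphi_{\sigma_l}(\cdot-a_l),\qquad |a_l|\le1,\quad \sigma\le\sigma_l\le1,\quad I(f)\ge\tau .$$

The numbers $s,\sigma,\tau$ may depend on $n$ and are used for tuning. The weights, means and variances are unknown.

We do not estimate all of $f$. We look for a union of a few intervals whose probability is sensitive to a shift. Put $\varrho=n^{-\beta-3}$, and let $\mathcal A_k$ be the unions of at most $k$ half-open intervals with endpoints in $\varrho\mathbb Z\cap[-L,L]$. Split the data into four parts of size $m=\lfloor n/4\rfloor$. For an interval $J$, a curve $q$ and a set $A$, compute on one part

$$\hat H(J,q,A)=\left[\frac{\#\{i:X_i\in J,\ Y_i-q(X_i)\in A\}}{m|J|}\right]^{1/2}. \tag{2.1}$$

For a target accuracy $v$, take the bandwidth $h=h(v)=1/\lceil(c_0v)^{-1/\beta}\rceil$. Let $N_\beta$ be the cardinal B-spline of degree $\beta$. Let $\mathcal Q_b(v)$ consist of the splines $\sum_jc_jN_\beta(x/h-j)$ whose coefficients lie in $h^\beta\mathbb Z\cap[-b,b]$ and have $\beta$th differences bounded by $C_0h^\beta$. The constants $c_0,C_0$ depend only on $\beta$ and are chosen in Appendix A. A *window* is an interval $[x,x+h]\subset[0,1]$ with $x\in\varrho\mathbb Z$.

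We use two criteria. The first is the score

$$S_v(q,A)=\big|\hat H([0,1],q+v,A)-\hat H([0,1],q,A)\big|. \tag{2.2}$$

The second is the margin

$$\max_{\zeta=\pm1}\ \min_{\text{windows }J,J'}\big\{\hat H(J,q+\zeta v,A)-\hat H(J',q,A)\big\}. \tag{2.3}$$

Write $\operatorname{Track}(A,v)$ for a maximizer of (2.3) over $q\in\mathcal Q_7(v)$. Set

$$v_1=\sigma/L^5,\qquad v_2=\sigma/L^4,\qquad v_3=\{L^3/(n\tau)\}^{\beta/(2\beta+1)}.$$

Each step below uses its own part of the data.

- **Step 1.** Maximize $S_{v_1}(q,A)$ over $q\in\mathcal Q_2(v_1)$ and $A\in\mathcal A_D$. Keep the maximizing set $A_1$.
- **Step 2.** Compute $q_1=\operatorname{Track}(A_1,v_1)$ and put $\tilde g=q_1-q_1(0)$.
- **Step 3.** Let $A_2$ maximize $S_{v_2}(\tilde g,A)$ over $A\in\mathcal A_s$.
- **Step 4.** Return $\hat g_D=\operatorname{Track}(A_2,v_3)$.

**Remark 1.** Steps 3 and 4 form one round of the alternation in MLCE, with a set in place of a density estimate. Steps 2 to 4 take polynomial time by dynamic programming. Only the initialization is expensive.

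**Remark 2.** Square roots of interval counts are used by Compton and Valiant (2025), building on Pensia, Jog and Loh (2023). Searching over $D$ features to trade time for data parallels the sparse PCA algorithms of Ding et al. (2024).

## 3 Large sample properties

Let $n_0=\sigma^{-2-1/\beta}/\tau$, so that $(n_0\tau)^{-\beta/(2\beta+1)}=\sigma$. The main requirement among Conditions 1–3 of Appendix A is

$$1\le D\le s\le\sigma^{-1/\beta},\qquad n\ge (s/D)\,n_0L^{15}. \tag{3.1}$$

**Theorem 1** *Under Conditions 1–3, $\hat g_D$ can be computed in time $n^{O(D)}$. For all $n$ larger than a constant depending on $\beta$, with probability at least $1-1/n$,*

$$\operatorname{osc}(\hat g_D-g)\le\{L^3/(n\tau)\}^{\beta/(2\beta+1)}. \tag{3.2}$$

*If $f$ is known and the conditions hold with $D=s$, the same bound is attained in polynomial time.*

When $I(f)\asymp\tau$, the rate (3.2) is optimal up to its logarithm, even for known $f$. This is the usual two-point bound. Compare $g=0$ with a bump of height $c\{nI(f)\}^{-\beta/(2\beta+1)}$, and use $\int\{\sqrt{f(y-t)}-\sqrt{f(y)}\}^2dy\le I(f)t^2/4$. Thus the budget $D$ affects the sample size at which the guarantee begins, but not the rate.

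## 4 Computational lower bounds

Both lower bounds use a normal density with $s$ narrow peaks. For $L\sigma^2\le w\le\sigma$, let $\mathcal S(s,\sigma,w)$ consist of the densities

$$f_a=\frac{\varphi+w\sum_{l=1}^s\varphi_\sigma(\cdot-a_l)}{1+sw},\qquad a_l\in[0,1],\quad |a_l-a_{l'}|\ge L\sigma\ \ (l\ne l'). \tag{4.1}$$

Only the positions of the peaks are unknown. Put $\Delta(g)=g(1/2)-g(0)$. A lower bound for estimating $\Delta(g)$ is also a lower bound for the oscillation loss.

Condition 4 in Appendix B is a special case of the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020). It is an unproved hypothesis, and we do not derive it from the ordinary planted clique conjecture.

**Theorem 2** *For every $\delta>0$ there are classes $\mathcal S_n=\mathcal S(s_n,\sigma_n,w_n)$, on which $\sup_y|f(y)/\varphi(y)-1|\to0$ uniformly, with the following properties.*

*(a) For large $n$ and all $(g,f)\in\mathcal G\times\mathcal S_n$, we have $\operatorname{osc}(\hat g_{s_n}-g)\le n^{-1+\delta}$ with probability at least $1-1/n$. If $f$ is known, this accuracy is attained in polynomial time.*

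*(b) Under Condition 4, there is $c=c(\beta)>0$ such that every randomized polynomial-time estimator $T$ satisfies, for infinitely many $n$,*

$$\sup_{g\in\mathcal G,\ f\in\mathcal S_n}P\big\{|T-\Delta(g)|>c\,n^{-\beta/(2\beta+1)}\big\}\ge1/10 .$$

Part (b) covers every polynomial-time implementation of the MLCE iteration, whatever its bandwidths and starting values. It does not conflict with asymptotic results for fixed $f$, because $\mathcal S_n$ changes with $n$.

The next result needs no conjecture and addresses the factor $s/D$. A statistic has *order $D$* if it is a sum of square integrable functions, each depending on at most $D$ observations. This includes all polynomials of degree $D$ in counts of observations in fixed sets. Let $Q_n$ be the law of the sample when $g=0$ and $f=\varphi$. For $\alpha>0$, put

$$d=\alpha(1+1/\beta)-1 .$$

**Theorem 3** *Let $\sigma=n^{-\alpha}$ with $3/4<\alpha<1$, and let $1\le s\le n^{1/4}$. There is a prior on $\mathcal G\times\mathcal S(s,\sigma,\sigma)$ whose marginal law $P_n$ for the sample has the following properties.*

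*(a) If $1\le D\le n^d/L^4$, then, uniformly over statistics $T$ of order $D$,*

$$|E_{P_n}T-E_{Q_n}T|\le o(1)\,(\operatorname{Var}_{Q_n}T)^{1/2}.$$

*(b) Suppose that an estimator of $\Delta(g)$ has error at most $c\,n^{-\beta/(2\beta+1)}$ with probability at least $9/10$ throughout this class, with $c$ as in Theorem 2. Then one call to it gives a test of $P_n$ against $Q_n$ whose error probabilities sum to at most $1/5$.*

**Corollary 1** *Let $\sigma=n^{-\alpha}$ and $s=\lfloor n^\vartheta\rfloor$, with $0<\alpha<1$ and $0<\vartheta\le\min(1/4,\alpha/\beta)$. On $\mathcal S(s,\sigma,\sigma)$ the known-density rate is attained, up to a logarithmic factor, in polynomial time if $d<0$. If $0<d<\vartheta$, it is attained with $D=\lceil n^dL^{16}\rceil$. In the latter case, if $\alpha>3/4$, statistics of order $n^d/L^4$ fail in the sense of Theorem 3.*

**Remark 3.** Failure at order $D$ is commonly read as evidence that time nearly exponential in $D$ is needed (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). That reading is a heuristic and is not part of Theorem 3. For $\beta\ge3$, the inequality $\alpha>3/4$ follows from $d>0$, so the two values of $D$ agree up to logarithms whenever $0<d<\vartheta$. For $\beta=2$ we have no matching bound when $2/3<\alpha\le3/4$.

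## 5 Applications to partial linear models

Consider

$$Y=g(X)+\gamma Z+\varepsilon,\qquad|\gamma|\le1, \tag{5.1}$$

with $Z$ uniform on $[0,1]$ and independent of $(X,\varepsilon)$. For fixed $f$ and independent covariates, MLCE observes that not knowing $g$ costs nothing in estimating $\gamma$. Under Condition 4, this fails for polynomial-time estimators on $\mathcal S_n$.

**Theorem 4** *In model (5.1), let $g\in\mathcal G$ and $f\in\mathcal S_n$, with $\mathcal S_n$ as in Theorem 2.*

*(a) For large $n$, there is an estimator with $|\hat\gamma-\gamma|\le3n^{-1+\delta}$ with probability at least $1-1/n$. If either $f$ or $g$ is known, it can be computed in polynomial time.*

*(b) Under Condition 4, if both are unknown, every polynomial-time estimator of $\gamma$ has error larger than $cn^{-1/2}$ with worst-case probability at least $1/10$, for infinitely many $n$. Here $c>0$ is a constant.*

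## 6 Examples

**Example 1.** Take $\beta=2$, $\sigma=w=n^{-4/5}$ and $s=\lfloor n^{1/4}\rfloor$. Then $I(f)\asymp n^{21/20}$, and our estimator has error $n^{-0.82}$ up to logarithms, against $n^{-0.4}$ for local linear least squares. It runs in time $\exp(n^{1/5+o(1)})$, and statistics of order $n^{1/5}/L^4$ fail in the sense of Theorem 3.

**Example 2.** Take $\beta=3$, $\sigma=w=n^{-\alpha}$ and $s=\lfloor n^{1/5}\rfloor$. For $3/5\le\alpha<9/10$ the optimal rate is $n^{-(3/7)(6/5+\alpha)}$ up to logarithms, whether or not $f$ is known. Polynomial time suffices for $\alpha<3/4$. For $\alpha>3/4$, both our search size and the order in the lower bound are $n^{4\alpha/3-1+o(1)}$.

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*, **36**, 1726-1757.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425-517.

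Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.*, **26**, 1198-1211.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proc. COLT*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, **24**, 865-914.

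Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. STOC*, 553-562.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371-413.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*, **43**, 1089-1116.

*Maximum likelihood curve estimation* (MLCE). Manuscript.

Pananjady, A. and Samworth, R. J. (2022). Isotonic regression with unknown permutations: statistics, computation and adaptation. *Ann. Statist.*, **50**, 324-350.

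Pensia, A., Jog, V. and Loh, P.-L. (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory*.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

## Appendix A: Conditions and Proof of Theorem 1

Constants $c,C$ depend only on $\beta$ and may change from line to line. All $o(1)$ terms are uniform under the stated conditions.

**Conditions:**

1. $X$ is uniform on $[0,1]$ and independent of $\varepsilon$, and $g\in\mathcal G$.
2. $f\in\mathcal F(s,\sigma,\tau)$ with $\tau\ge1$.
3. The inequalities (3.1) hold.

We may write $\varepsilon=\varepsilon'+\sigma\xi$, with $\xi$ standard normal and independent of $\varepsilon'$. The score $\psi=-\dot f/f$ satisfies $\psi(\varepsilon)=E(\xi\mid\varepsilon)/\sigma$. Hence $I(f)\le\sigma^{-2}$ and $E\psi^4\le3\sigma^{-4}$. Condition 3 then gives $\sigma\ge n^{-\beta}$, $s\le n$ and $v_3\ge n^{-\beta}$.

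Define

$$H_A(z)=P(\varepsilon\in A+z)^{1/2},\qquad H(J,q,A)=\Big[\frac1{|J|}\int_JH_A^2\{q(x)-g(x)\}\,dx\Big]^{1/2}.$$

Chernoff's bound for a binomial count gives

$$P\big\{|\hat H(J,q,A)-H(J,q,A)|>x(m|J|)^{-1/2}\big\}\le2e^{-x^2}. \tag{A.1}$$

Let $\Lambda_k$ be the supremum of $|\dot H_A(z)|$ over all $z$ and all unions $A$ of at most $k$ intervals, with arbitrary endpoints. By Cauchy–Schwarz, $\Lambda_k\le I(f)^{1/2}/2$. Every such $H_A$ is $\Lambda_k$-Lipschitz. Since $H(J,q,A)$ is an $L^2$ norm, changing $q$ uniformly by at most $t$ changes it by at most $\Lambda_kt$.

**Lemma 1** *Let $1\le k\le s$.*

*(a) $\Lambda_k^2\ge c\tau k/(sL)$.*

*(b) If $|z|\le1$ and $n^{-1/2}/\Lambda_k\le v\le\sigma/L^4$, then, for large $n$, some $A\in\mathcal A_k$ has $|H_A(z+v)-H_A(z)|\ge\frac34\Lambda_kv$.*

**Proof of Lemma 1.** (a) In the identity $I(f)=\int_0^\infty2\lambda P(|\psi|>\lambda)\,d\lambda$, the ranges $\lambda\le1/2$ and $\lambda\ge4\sigma^{-2}$ contribute at most $1/4$ and $3/16$. Since $I(f)\ge1$, some $\lambda$ between them has $\lambda^2P(|\psi|>\lambda)\ge c\tau/L$. Let $B$ be the more probable of $\{\psi>\lambda\}$ and $\{\psi<-\lambda\}$.

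A nonzero linear combination of $j$ normal densities with distinct variances has at most $2(j-1)$ zeros (Kalai, Moitra and Valiant, 2010). By taking difference quotients and perturbing variances, $\dot f\pm\lambda f$ is a pointwise limit of such combinations with $j=2s+2$. It therefore has at most $4s+2$ sign changes. It is also analytic, so $B$ is, apart from isolated points, a union of at most $4s$ intervals.

Let $A$ be the union of the $k$ most probable of these intervals, or of all of them if there are fewer. Then

$$4\dot H_A(0)^2=\frac{(\int_A\dot f)^2}{P(\varepsilon\in A)}\ge\lambda^2P(\varepsilon\in A)\ge\frac{c\tau k}{sL}.$$

(b) Write $\Lambda=\Lambda_k$. By translation, choose a union $A$ of at most $k$ intervals with $|\dot H_A(0)|\ge0.9\Lambda$. Put $F=H_A^2$, $\mu=F(0)$ and $R(y)=P(\varepsilon'+y\in A)$. Then

$$F(t)=E\big[R(\sigma\xi)\exp\{-t\xi/\sigma-t^2/(2\sigma^2)\}\big],\qquad\|F^{(j)}\|_\infty\le\sqrt{j!}\,\sigma^{-j}.$$

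Hölder's inequality gives $1.8\Lambda\sqrt\mu\le|\dot F(0)|\le2\mu^{3/4}/\sigma$. With (a), this shows that $\mu\ge n^{-C}$. Hölder's inequality with exponent $r=L^{3/2}$ then gives, for $|t|\le\sigma/L$,

$$F(t)\le\mu^{1-1/r}\exp\{rt^2/(2\sigma^2)\}=\{1+o(1)\}\mu .$$

Thus $|\dot F|\le2\Lambda\sqrt F\le3\Lambda\sqrt\mu$ on this interval.

Let $P$ be the Taylor polynomial of $\dot F$ at zero, of degree $j=\lceil L\rceil$. On the same interval, $|\dot F-P|$ and $|\ddot F-\dot P|$ are at most $\sigma^{-2}L^{-j}$, which is smaller than every power of $1/n$. Markov's inequality for polynomials, $\|\dot P\|_\infty\le j^2(L/\sigma)\|P\|_\infty$, now yields $|\ddot F|\le C\Lambda\sqrt\mu\,L^3/\sigma$ there. For $v\le\sigma/L^4$ it follows that

$$|H_A(v)-H_A(0)|=\frac{|F(v)-F(0)|}{\sqrt{F(v)}+\sqrt\mu}\ge\{0.9-o(1)\}\Lambda v .$$

Translate $A$ by $-z$, truncate it to $[-L,L]$, and round its endpoints. The two probabilities change by at most $Ck\varrho/\sigma+P(|\varepsilon|>L-3)=o(1/n)$. Their square roots therefore change by $o(\Lambda v)$. ∎

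We use the standard spline quasi-interpolant (de Boor, 2001), with coefficients rounded to $h^\beta\mathbb Z$. For a suitable $C_0$, it provides, for every $g\in\mathcal G$ and real $z$, a spline $q$ with three properties. Its coefficients are bounded by $1+|z|+O(h)$, their $\beta$th differences are bounded by $C_0h^\beta$, and

$$\|q-g-z\|_\infty\le C_0h^\beta\le v/100. \tag{A.2}$$

The last inequality holds when $c_0\le1/(100C_0)$. The next lemma imposes the only other requirement on $c_0$.

**Lemma 2** *Let $n^{-\beta}L^{-5}\le v\le L^{-4}$, $q\in\mathcal Q_7(v)$ and $u=q-g$, and suppose that $\operatorname{osc}u\ge v$. If $c_0$ is small and $n$ is large, then for each $\zeta=\pm1$ there are windows $J$ and $J+e$ with*

$$|u(x+e)-u(x)-\zeta v|\le v/20\qquad(x\in J).$$

**Proof of Lemma 2.** Exchanging the windows changes the sign, so one sign suffices. Put $K=\|\dot u\|_\infty$. Since $u$ and $u^{(\beta)}$ are bounded, $K\le C$.

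If $K\le v/(100h)$, choose $x_1,x_2$ with $u(x_2)-u(x_1)=v$, and take windows within distance $\varrho$ of these points. The error is at most $2K(h+\varrho)\le v/20$.

If $K>v/(100h)$, put $\ell=v^{1/\beta}$, so that $h\le c_0^{1/\beta}\ell$. The interpolation inequality for derivatives gives

$$\|\ddot u\|_\infty\le C(K/\ell+\ell^{\beta-2})\le CK/\ell .$$

For small $c_0$, therefore, $\dot u$ varies by at most $K/50$ on any interval of length $102h$. Take such an interval containing a maximizer of $|\dot u|$. It contains two windows whose offset is within $\varrho$ of $v/K$. The corresponding increments of $u$ have one sign, and their size is within $v/50+C\varrho$ of $v$. ∎

**Lemma 3** *Let $v$ be as in Lemma 2, let $A\in\mathcal A_k$ be fixed, and write $\Lambda=\Lambda_k$. Suppose that $nh(v)\Lambda^2v^2/L\to\infty$ and that $|H_A(z+v)-H_A(z)|\ge\Lambda v/4$ for some $|z|\le5$. Then, for large $n$, $\operatorname{osc}\{\operatorname{Track}(A,v)-g\}<v$ with probability at least $1-n^{-2}$.*

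**Proof of Lemma 3.** On a window, a spline depends on at most $\beta+2$ coefficients. Hence at most $n^C$ different counts occur in (2.3). By (A.1), with the stated probability, all the terms $\hat H$ are within $C\{L/(nh)\}^{1/2}=o(\Lambda v)$ of the corresponding $H$.

Apply (A.2) at whichever of $z$ and $z+v$ gives the smaller value of $H_A$. The resulting spline has margin at least $\{1/4-1/50-o(1)\}\Lambda v$. By Lemma 2 and the Lipschitz bound, every $q$ with $\operatorname{osc}(q-g)\ge v$ has margin at most $\{1/20+o(1)\}\Lambda v$. Such a $q$ is not a maximizer. ∎

**Proof of Theorem 1.** Write $h_j=h(v_j)$. Lemma 1(a) and (3.1) give

$$nh_1\Lambda_D^2v_1^2\ge cL^{3/2},\qquad nh_3\Lambda_s^2v_3^2\ge cL^2,\qquad v_3\le\sigma L^{-24/5},\qquad s\le1/h_1. \tag{A.3}$$

We condition at each step on the earlier parts of the data. Each step fails with probability at most $n^{-2}$.

*Step 1.* There are at most $\exp(CL/h_1)$ pairs $(q,A)$. By (A.1) and (A.3), all scores are within $o(\Lambda_Dv_1)$ of their population values. Lemma 1(b) with $z=0$, together with (A.2), provides a pair with population score at least $(3/4-1/50)\Lambda_Dv_1$.

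By the triangle inequality in $L^2$, the population score of any pair is at most $\sup_{|z|\le3}|H_A(z+v_1)-H_A(z)|$. Hence $A_1$ satisfies the hypothesis of Lemma 3.

*Step 2.* Lemma 3 gives $\|\tilde g-g-z\|_\infty\le v_1$, where $z=-g(0)$.

*Step 3.* There are at most $\exp(CsL)$ sets. Each score differs from $|H_A(z+v_2)-H_A(z)|$ by at most

$$2\Lambda_sv_1+C(sL/n)^{1/2}=o(\Lambda_sv_2).$$

Lemma 1(b) therefore gives $|H_{A_2}(z+v_2)-H_{A_2}(z)|\ge\Lambda_sv_2/2$. Divide $[z,z+v_2]$ into steps of length $v_3$ and one shorter remainder. Since $v_3\le v_2/4$, the full steps account for a change of at least $\Lambda_sv_2/4$. One of them has an increment of size at least $\Lambda_sv_3/4$.

*Step 4.* Lemma 3 now gives (3.2).

*Running time.* In Step 1, enumerate the $n^{O(D)}$ sets. For each, scan the knots from left to right, recording the last $\beta$ coefficients and the two running counts. There are polynomially many states, and the score is a function of the final state.

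In Step 3, scan the grid cells, recording the number of intervals used, whether an interval is open, and the two counts.

For Track, enumerate $\zeta$, a lower bound for all shifted window counts, and an upper bound for all unshifted ones. Each resulting constraint involves at most $\beta+2$ consecutive coefficients, so another scan decides feasibility.

*Known density.* Simulate $m$ errors from $f$ and apply Step 3 to them, with $g=\tilde g=0$. Then apply Step 4 to the data. The argument above applies with $D=s$. ∎

## Appendix B: Condition and Proofs of Theorems 2 to 4

Consider a matrix of signs with $p$ columns and with $\kappa$ known groups of $M$ rows each. Under the null hypothesis the entries are independent and fair. Under the alternative, one row from each group and $s$ columns are chosen uniformly, and their common entries are set to $+1$.

**Condition:**

4. Let $\kappa,M,s,p$ be efficiently computable sequences lying between $n^\epsilon$ and $n^{1/\epsilon}$, with $\kappa\le Mn^{-\epsilon}$ and $s^2\le pn^{-\epsilon}$, for some $\epsilon>0$. Then no randomized polynomial-time test has error probabilities summing to at most $1/4$ for all large $n$.

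This is the $k$-BPC case of Conjecture 2.3 in Brennan and Bresler (2020), with both planted sets polynomially below the square-root threshold. Algorithms read polynomially many digits of their input. The continuous operations below are carried out to sufficient polynomial precision, as in Ma and Wu (2015).

We record two facts about (4.1). First, the inequality $y^2/2\le(y-b)^2+b^2$ gives

$$\frac{\varphi_\sigma(y-b)}{\varphi(y)}\le\frac C\sigma\exp\Big\{-\frac{(y-b)^2}{4\sigma^2}\Big\}\qquad(|b|\le2,\ \sigma\le1/2). \tag{B.1}$$

Second, for large $n$,

$$c\,sw^2/\sigma^3\le I(f_a)\le2+Csw^2/\sigma^3. \tag{B.2}$$

For the lower bound, $|\dot f_a|\ge cw/\sigma^2$ and $f_a\le C$ on each interval $[a_l+\sigma/2,a_l+\sigma]$. For the upper bound, use $f_a\ge\varphi/(1+sw)$ and the separation of the peaks.

**Lemma 4** *Let $P_n$ be a mixture of sample laws with $f$ in a class $\mathcal S$ and with curves $G$ satisfying $2G\in\mathcal G$ and $\|G\|_\infty\le n^{-1/2}$. Put $r=n^{-\beta/(2\beta+1)}$. Suppose that $|T-\Delta(g)|\le cr$ with probability at least $9/10$ throughout $\mathcal G\times\mathcal S$, for a sufficiently small $c=c(\beta)$. Then, for large $n$, one call to $T$ tests $P_n$ against $Q_n$ with each error probability at most $1/10$.*

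**Proof of Lemma 4.** Take a bump $g_0$ centred at $1/2$, of width $r^{1/\beta}$ and height $c_1r$. For small $c_1$ we have $2g_0\in\mathcal G$ and $n\int g_0^2\le1/2$. Draw $\theta$ uniformly from $[0,1]$, add $\theta g_0(X_i)$ to each response, and compute $T$. Decide for $P_n$ on the event $E_\theta=\{|T-\theta c_1r|\le2cr\}$.

Under $P_n$ the new curve is in $\mathcal G$, and its contrast $\Delta$ is $\theta c_1r+o(r)$. The decision is therefore correct with probability at least $9/10$.

Under $Q_n$, given $\theta$, the likelihood ratio of the modified sample to $Q_n$ has second moment $(\int e^{\theta^2g_0^2})^n\le e$. By Cauchy–Schwarz, the error probability is at most

$$\Big\{e\int_0^1Q_n(E_\theta)\,d\theta\Big\}^{1/2}\le(4ec/c_1)^{1/2}\le1/10. \qquad ∎$$

**Proof of Theorem 2.** Fix a rational $\eta$ with $0<\eta<\min\{\delta/12,1/(100\beta)\}$. Put $t=\lfloor n^\eta\rfloor$ and

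$$\kappa=t^5,\quad M=t^6,\quad\sigma=\frac{t^{12}}n,\quad s=\Big\lceil\frac{\sigma^{-1/\beta}}{t^4}\Big\rceil,\quad p=s^2t,\quad w^2=\frac{\kappa\sigma}{nL^5}.$$

These sequences are covered by Condition 4. We have $(w/\sigma)^2=1/(tML^5)$, so $L\sigma^2\le w=o(\sigma)$. Since also $sw\to0$, (B.1) shows that $f_a/\varphi\to1$ uniformly.

(a) By (B.2) we may take $\tau=csw^2/\sigma^3$. Then

$$n/n_0=cs\kappa\sigma^{1/\beta}/L^5\ge ct/L^5 .$$

Theorem 1 applies with $D=s$, and $v_3\le\sigma\le n^{-1+\delta}$.

(b) We turn the sign matrix into a regression sample. The planted rows will describe a curve, and the planted columns will locate the peaks of the error density.

Choose a piecewise polynomial $b\in C^\beta(\mathbb R)$ with values and support in $[0,1]$, equal to one on $[1/M,1-1/M]$, and with $\|b^{(k)}\|_\infty\le CM^k$ for $k\le\beta$. Index the matrix entries by $e=(j,k,l)$, meaning row $k$ of group $j$ and column $l$. Put $J_j=[(j-1)/\kappa,j/\kappa)$ and

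$$G_{jk}(x)=k\sigma\,b(\kappa x-j+1),\qquad a_l=2lM\sigma,$$

$$\psi_e(x,y)=w\,1\{x\in J_j\}\,\frac{\varphi_\sigma\{y-a_l-G_{jk}(x)\}}{\varphi(y)} .$$

We have $a_p\le8\sigma^{1-2/\beta}/t\to0$, so any $s$ of the $a_l$ define a member of $\mathcal S_n$. For any choice of rows $k_j$, the curve $G=\sum_jG_{jk_j}$ satisfies

$$\|G\|_\infty\le M\sigma=o(n^{-1/2}),\qquad\max_{k\le\beta}\|G^{(k)}\|_\infty\le CM\sigma(\kappa M)^\beta=o(1). \tag{B.3}$$

The transformation has four stages. Stage (i) follows Ma and Wu (2015). Stage (iii) is the rotation device of Brennan and Bresler (2020).

*(i) From signs to normal variables.* Let $R(y)=\{e^{y/L-1/(2L^2)}-1\}1\{y\le L/2\}$, so that $|R|\le1$. For an entry $x=\pm1$, draw $y\sim\varphi$ and accept it with probability $\{1+xR(y)\}/2$. Repeat until acceptance, at most $n$ times.

The accepted value has density proportional to $\varphi(1+xR)$. Up to total variation $O(e^{-cL^2})$, a fair entry gives $N(0,1)$ and a planted entry gives $N(1/L,1)$. There are polynomially many entries. Hence, up to total variation $o(1)$, we obtain $\xi\sim N(1_E/L,I)$, where $E$ is the set of planted entries. Under the null, $E$ is empty.

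*(ii) Candidate observations.* Draw $V_1,\dots,V_{3n}$ independently from the density $\varphi(y)$ on $[0,1]\times\mathbb R$, and set $U_{ie}=L^2\psi_e(V_i)$. We claim that $\|U\|_{\rm op}\le1$ with probability $1-o(1)$.

Let $\Psi=\sum_e\psi_e$. At a point $x\in J_j$ with $b(\kappa x-j+1)=1$, the centres $a_l+G_{jk}(x)$ are distinct multiples of $\sigma$, so (B.1) gives $\Psi\le Cw/\sigma$. The rest of $J_j$ has length at most $2/(\kappa M)$, and there $\Psi\le CMw/\sigma$. Consequently,

$$E(\psi_e\Psi)(V_1)\le\frac{Cw^2}{\sigma\kappa}=\frac C{nL^5},\qquad\psi_e\Psi\le\frac{CMw^2}{\sigma^2}=\frac C{tL^5}.$$

The $e$th row sum of the nonnegative symmetric matrix $U^\top U$ is $L^4\sum_i(\psi_e\Psi)(V_i)$. Its mean is at most $C/L$, and its independent terms are at most $C/(tL)$. It exceeds one with probability at most $e^{-ctL}$. A union bound over $e$ proves the claim. If the norm bound fails, output an arbitrary sample.

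*(iii) Rotation.* With an independent standard normal vector $\xi'$, form

$$W=U\xi+(I-UU^\top)^{1/2}\xi' .$$

Given $E$ and the candidates, the $W_i$ are independent $N\{L\psi_E(V_i),1\}$ variables, where $\psi_E=\sum_{e\in E}\psi_e$. Each group has at most one planted row, so $0\le\psi_E\le Cw/\sigma=o(1)$.

*(iv) Thinning.* Truncate $W_i/L$ to $[-1,1]$, call the result $\bar W_i$, and keep $V_i$ with probability $(1+\bar W_i)/2$. Given $E$ and the candidates, the decisions are independent, with probabilities

$$\{1+\psi_E(V_i)\}/2+O(e^{-cL^2}).$$

With probability $1-o(1)$ at least $n$ points are kept. Output the first $n$ of them. Up to total variation $o(1)$, they are independent with density proportional to $\varphi(y)\{1+\psi_E(x,y)\}$.

Under the null, this law is $Q_n$. Under the alternative, let $G$ and $f_a$ be the curve and density defined by the planted rows and columns. The output density is

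$$\frac{\varphi(y)+w\sum_{l\ \rm planted}\varphi_\sigma\{y-G(x)-a_l\}}{1+sw}.$$

It differs from $f_a\{y-G(x)\}$ only in that the broad component is not shifted. By convexity, their squared Hellinger distance is at most $C\|G\|_\infty^2$, which is $o(1/n)$ by (B.3). The output law is therefore within total variation $o(1)$ of a mixture $P_n$ covered by Lemma 4.

If (b) failed, this transformation followed by Lemma 4 would be a polynomial-time test with total error $1/5+o(1)$. This contradicts Condition 4. ∎

For Theorem 3 we need random smooth curves whose differences rarely stay near one level. The idea is that of the unpredictable paths of Benjamini, Pemantle and Peres (1998), which Arias-Castro et al. (2008) used for detection bounds.

**Lemma 5** *Let $\sigma=n^{-\alpha}$ with $3/4<\alpha<1$, and let $\omega=n^{-1/2}/L$. For large $n$ there is a random curve $G$, with $2G\in\mathcal G$ and $\|G\|_\infty\le\omega$, having the following property. If $G'$ is an independent copy and*

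$$\Theta=\sup_z\operatorname{Leb}\{x\in[0,1]:|G(x)-G'(x)-z|\le\sigma\},$$

*then, for each $D\ge1$, with probability at least $1-n^{-2D}$,*

$$\Theta\le n^{1/2+o(1)}\sigma+CDL^{7/2}\sigma^{1/\beta}.$$

**Proof of Lemma 5.** Put $\ell=\lceil L\rceil$, $h_i=\ell^{-i}$ and $\omega_i=h_i^\beta/L$. Let $i_0$ be the first index with $4\omega_i\le\omega$, and let $i_1$ be the last with $\omega_i\ge\sigma$. Then $i_0<i_1=O(L/\log L)$.

Fix a smooth $b$ with values in $[0,1]$, supported in $(-1,2)$ and equal to one on $[0,1]$. With independent $\theta_{ij}$ uniform on $[-1,1]$, set

$$G=\sum_{i=i_0}^{i_1}G_i,\qquad G_i(x)=\omega_i\sum_j\theta_{ij}\,b(x/h_i-j).$$

We have $|G_i|\le3\omega_i$, so $|G|\le\omega$. All derivatives of $G$ up to order $\beta$ are $O(i_1/L)=o(1)$.

Condition on $G'$ and fix $z$. Put $S_{i_0-1}=[0,1]$ and, for $i_0\le i<i_1$,

$$S_i=\Big\{x:\Big|\sum_{k\le i}G_k(x)-G'(x)-z\Big|\le6\omega_{i+1}\Big\}.$$

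These sets decrease, and $S_{i_1-1}$ contains $\{|G-G'-z|\le2\sigma\}$.

Condition also on the levels below $i$. At each $x$, one $\theta_{ij}$ has coefficient exactly $\omega_i$. Hence $P(x\in S_i)\le6\ell^{-\beta}$, and $E|S_i|\le6\ell^{-\beta}|S_{i-1}|$. The lengths $|S_i\cap[jh_i,(j+1)h_i]|$ lie in $[0,h_i]$ and are independent within each residue class of $j$ modulo 3.

A sum of independent variables in $[0,h]$ with total mean $\mu$ exceeds $2\mu+hx$ with probability at most $e^{-x}$. Therefore, with probability at least $1-3e^{-x}$,

$$|S_i|\le12\ell^{-\beta}|S_{i-1}|+3h_ix .$$

Since $12\ell^{1-\beta}\le1/2$, iteration gives

$$|S_{i_1-1}|\le12^{i_1}\frac{\omega_{i_1}}{\omega_{i_0}}+6xh_{i_1-1}\le n^{1/2+o(1)}\sigma+6x\ell^2(L\sigma)^{1/\beta}.$$

Take $x=4DL$, and use a union bound over the levels and over $z\in\sigma\mathbb Z\cap[-1,1]$. ∎

**Proof of Theorem 3.** Draw $G$ as in Lemma 5. Independently, draw each $a_l$ uniformly from $[(l-1)/s,(l-\frac12)/s]$. Then $f_a\in\mathcal S(s,\sigma,\sigma)$, and (b) follows from Lemma 4.

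For (a), let $\rho(x,y)=f_a\{y-G(x)\}/\varphi(y)$. Let primes denote an independent copy, and put $\chi=\langle\rho-1,\rho'-1\rangle$ in $L^2\{dx\,\varphi(y)dy\}$. The likelihood ratio is $E\prod_i[1+\{\rho(X_i,Y_i)-1\}]$, where $E$ is over the prior. Expanding the product gives its orthogonal Hoeffding decomposition. As in Brennan et al. (2021), it follows that

$$\sup_T\frac{(E_{P_n}T-E_{Q_n}T)^2}{\operatorname{Var}_{Q_n}T}=\sum_{k=1}^D\binom nkE\chi^k\le\sum_{k=1}^D\frac{E|n\chi|^k}{k!}. \tag{B.4}$$

Write $(1+s\sigma)(\rho-1)=R_0+R_1$, where

$$R_0=\frac{\varphi\{y-G(x)\}}{\varphi(y)}-1-s\sigma,\qquad R_1=\sigma\sum_l\frac{\varphi_\sigma\{y-G(x)-a_l\}}{\varphi(y)}.$$

We have $|R_0|\le s\sigma+C\omega e^{2|y|}$. Each inner product involving $R_0$ or $R_0'$ is therefore $O\{(\omega+s\sigma)^2\}=o(1/n)$. By (B.1) and a Gaussian convolution,

$$\langle R_1,R_1'\rangle\le C\sigma\sum_{l,l'}\int_0^1\exp\Big[-\frac{\{G(x)-G'(x)+a_l-a'_{l'}\}^2}{6\sigma^2}\Big]dx .$$

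Terms with $|a_l-a'_{l'}|>3\omega$ are at most $\exp\{-\omega^2/(6\sigma^2)\}$ and are negligible. They include all terms with $l\ne l'$. Each remaining integral is at most $C\Theta$, as is seen by dividing the range of $G-G'$ into intervals of length $2\sigma$. Hence

$$|n\chi|\le\epsilon_n+VN,\qquad V=Cn\sigma\Theta,\qquad N=\#\{l:|a_l-a_l'|\le3\omega\},$$

where $\epsilon_n\to0$ is deterministic.

The variable $N$ is binomial and independent of $V$, with mean $\lambda\le12\omega s^2\le12/L$. Its $j$th factorial moment is at most $\lambda^j$. Thus $EN^k\le\lambda\,k!$, because a set of size $k$ has at most $k!$ partitions.

By Lemma 5, with probability at least $1-n^{-2D}$,

$$V\le n^{3/2-2\alpha+o(1)}+CDL^{7/2}n^{-d}=o(1).$$

We also have $2V\le n$ always. So $E(2V)^k\le2^{-k}+n^{-D}$ for $k\le D$. The right side of (B.4) is therefore at most

$$e^{2\epsilon_n}-1+\lambda\sum_{k=1}^DE(2V)^k\le e^{2\epsilon_n}-1+2\lambda\to0. \qquad ∎$$

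**Proof of Corollary 1.** By (B.2), $I(f)\asymp s/\sigma$, so we may take $\tau\asymp s/\sigma$. Then $n/n_0\asymp sn^{-d}$, and (3.1) holds for the stated choices of $D$, with $D=1$ when $d<0$. Apply Theorems 1 and 3. ∎

**Proof of Theorem 4.** (a) Run the algorithm with $D=s$ and candidates $q(x)+\gamma'z$, where $\gamma'\in\varrho\mathbb Z\cap[-1,1]$. Replace each window $J$ by the rectangles $J\times[y,y+1/2]$, with $y\in\varrho\mathbb Z\cap[0,1/2]$, and normalize (2.1) by area. All enumerations and union bounds grow by polynomial factors. In Step 1 the difference between a candidate and the truth is now at most 5, which Lemma 3 allows.

The conclusion of Lemma 2 holds when $\operatorname{osc}(q-g)\ge v$, by translating in $x$. It also holds when $|\gamma'-\gamma|\ge3v$, by translating in $z$ through the distance $v/|\gamma'-\gamma|\le1/3$, rounded to the grid. Lemma 3 therefore gives both $\operatorname{osc}(q-g)<v$ and $|\gamma'-\gamma|<3v$.

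After Step 2 the fit is within $4v_1=o(v_2)$ of the true regression function minus $g(0)$. The remaining argument is unchanged, and gives $|\hat\gamma-\gamma|<3v_3\le3n^{-1+\delta}$.

For known $f$, proceed as in Theorem 1. For known $g$, take $q=g$ in Step 1, enumerate $\gamma'$, and maximize over $A$ by the scan used in Step 3. Both versions run in polynomial time.

(b) Append independent uniform $Z_i$ to the sample produced in the proof of Theorem 2. Repeat the proof of Lemma 4, adding $\theta n^{-1/2}Z_i$ in place of $\theta g_0(X_i)$, and deciding for the alternative when $|\hat\gamma-\theta n^{-1/2}|\le cn^{-1/2}$. Under the null, the second moment of the likelihood ratio is again at most $e$, so the error probability is at most $(2ec)^{1/2}+o(1)$. For small $c$, an estimator violating (b) would contradict Condition 4. ∎
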